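# Near-Tight Bandit Regret in Stackelberg Games with Adaptive Side Information, up to Horizon $K^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Harris, Wu and Balcan obtained $\tilde O(T^{2/3})$ regret for a Stackelberg leader who observes only her followers' actions, in a model where side information affects only the leader's utility. They hypothesized that this guarantee extends to adaptive adversaries. We study the cost of adaptively chosen contexts when followers are drawn i.i.d. from $K$ known types, in games with a constant number of leader actions and polynomially many follower actions.

For $K\le T\le K^2$, we show that the minimax regret is $\tilde\Theta(K^{1/3}T^{2/3})$, compared with $\tilde\Theta(\sqrt{KT})$ for non-adaptive contexts. In this range, explore-then-commit is therefore optimal up to logarithmic factors. For $T>K^2$ we prove a lower bound of $\tilde\Omega(K^{2/3}\sqrt T)$, which we do not match. Both lower bounds come from one construction, in which $m\lesssim\min\{T/K,K/\log K\}^{1/3}$ adaptively chosen contexts force regret $\Omega(\sqrt{mKT})$. This is the cost of learning from scratch in each context, even though the followers behave identically in all of them.

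## 1 Introduction

In a *Stackelberg game with side information* [11], a leader observes a context, commits to a mixed strategy, and faces a best-responding follower of unknown type. Under *bandit feedback* she sees only the follower's action. Harris, Wu and Balcan [11] study this feedback under two relaxations: follower utilities do not depend on the context, and the adversary is non-adaptive. For i.i.d. followers, their explore-then-commit algorithm has regret $\tilde O(K^{2/3}A_f^{2/3}T^{2/3})$, where $A_f$ is the number of follower actions. Later work obtained $\tilde O(K\sqrt T)$ [5]. Neither bound is informative when $T\le K^2$.

The first relaxation appears to make side information harmless. Consider a defender whose targets change in value from day to day, while the attacker population stays fixed. Each commitment is the same experiment on every day, so every past observation remains valid. With non-adaptive contexts, standard methods indeed give regret $\tilde O(\sqrt{KT})$. We show that this rate depends on the second relaxation.

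**Overview of our results.** The rates below are for large $K$, horizons $T\ge K$, and games with $O(1)$ leader actions and $\mathrm{poly}(K)$ follower actions.

Our main result (Theorem 3.1) is a game with two leader actions in which an adaptive adversary, using $m$ contexts, forces regret $\Omega(\sqrt{mKT})$. It holds for every $m$ up to order $\min\{T/K,K/\log K\}^{1/3}$. Restarting a non-contextual algorithm whenever the context changes matches this bound up to logarithmic factors (Proposition 4.2).

Taking $m$ as large as possible gives $\tilde\Omega(K^{1/3}T^{2/3})$ for $T\le K^2$. We match this with an explore-then-commit algorithm that tolerates adaptive contexts and depends only logarithmically on $A_f$ (Theorem 4.1).

| Contexts | Lower bound (Section 3) | Upper bound |
|---|---|---|
| Non-adaptive | $\Omega(\sqrt{KT})$ | $\tilde O(\sqrt{KT})$ (Section 4.2, after [2, 8]) |
| Adaptive, $m$ phases, $m$ as above | $\Omega(\sqrt{mKT})$ | $\tilde O(\sqrt{mKT})$ (Section 4.2) |
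| Adaptive, $K\le T\le K^2$ | $\tilde\Omega(K^{1/3}T^{2/3})$ | $\tilde O(K^{1/3}T^{2/3})$ (Section 4.1) |
| Adaptive, $T>K^2$ | $\tilde\Omega(K^{2/3}\sqrt T)$ | $\tilde O(\min\{K^{1/3}T^{2/3},K\sqrt T\})$ (Section 4.1, [5]) |

*Table 1: Bandit regret with i.i.d. followers whose utilities do not depend on the context.*

**Related work.** Online learning against finitely many follower types was introduced by Balcan et al. [4]. The $\tilde O(K\sqrt T)$ bound of [5] comes from a reduction to linear contextual bandits and is near-optimal in $T$ for fixed $K$. Our lower bound shows that its factor $K$ cannot be replaced by $K^c$ for any $c<2/3$. Without contexts, Personnat et al. [16] prove a lower bound of $\Omega(\sqrt{\min\{A,K\}T})$ for $A$ leader actions.

The closest work is that of Jin [12], on $d$-dimensional linear bandits with Gaussian noise. For $T\ge d^2$ and adaptively chosen menus of between $d$ and $\mathrm{poly}(d)$ actions, Jin shows that the minimax regret is $\tilde\Theta(d^{3/4}\sqrt T)$. Our proof has the same outline: each phase hides one good action in a menu whose distribution does not reveal it. Jin creates that action by correlating a new feature vector with the learner's current estimation error. This is unavailable here, because the leader's experiments form a fixed, known list of polynomial size. She may also run any of them in any round, which is why her regret can fall below $K^{3/4}\sqrt T$. Our adversary instead uses adaptivity to cancel the evidence for a good action that was fixed in advance.

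Lattimore [14] showed that adaptive covariates can make linear regression harder. Balseiro et al. [6] showed that learning across contexts can fail when contexts and rewards are both adversarial, whereas our followers are i.i.d. Our final change of measure is the standard one of [3]. Our algorithm uses optimal design [13] and median-of-means estimation [15].

## 2 Setting and background

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbf 1_C$ for the indicator vector of a set $C$. Tildes hide factors polylogarithmic in $K$ and $T$, which are both at least 2. Proofs are in the appendices.

**Our setting.** We use the bandit model of [11, Section 5]. The leader has $A$ actions and the follower has $A_f$. Each type $f\in[K]$ has a known utility $u_f(a_l,a_f)\in[0,1]$. Its best response to a mixed strategy $\mathbf x$ is $b_f(\mathbf x)$, with ties broken in a fixed, known order. The leader has a known utility $u(\mathbf z,a_l,a_f)\in[0,1]$, which also depends on the context $\mathbf z$. Utilities extend linearly to mixed strategies.

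In round $t$, the leader sees $\mathbf z_t$ and commits to $\mathbf x_t$. A type $f_t$ is drawn independently from an unknown distribution $\mathcal F$, and the leader observes $b_{f_t}(\mathbf x_t)$.

**Definition 2.1 (Regret).** Let $U(\mathbf z,\mathbf x)=\mathbb E_{f\sim\mathcal F}[u(\mathbf z,\mathbf x,b_f(\mathbf x))]$. The regret against the optimal policy for $\mathcal F$ is
$$R(T)=\sum_{t=1}^T\Big(\sup_{\mathbf x}U(\mathbf z_t,\mathbf x)-U(\mathbf z_t,\mathbf x_t)\Big).$$

**Definition 2.2 (Adversaries).** A *non-adaptive* adversary knows $\mathcal F$ and fixes all contexts before round 1. An *adaptive* adversary may also use the types and actions of earlier rounds, as in [11]. An *$m$-phase* adversary is an adaptive adversary that changes the context at most $m-1$ times.

The leader's simplex splits into convex regions on which every type's response is constant. Following [4, 11], form a set $\mathcal E$ by taking, for each region and each vertex of its closure, a point of the region within $\ell_1$-distance $1/T$ of that vertex. Since $U(\mathbf z,\cdot)$ is linear on each region, restricting the leader to $\mathcal E$ costs at most $1/T$ per round.

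The regions are cut out by at most $KA_f^2$ hyperplanes, so $\log|\mathcal E|=O(A\log(AKA_f))$. We write
$$L=\log(2|\mathcal E|KT).$$

Fix constants $A_0\ge2$ and $C_0\ge3$. A game has *polynomial size* if $A\le A_0$ and $A_f\le K^{C_0}$, in which case $L=O(\log KT)$. The *minimax regret* is the best worst-case value of $\mathbb E[R(T)]$ that a leader can guarantee in the hardest such game.

## 3 On the impossibility of transferring knowledge across adaptive contexts

**Theorem 3.1.** *There are absolute constants $c>0$ and $K_0$ with the following property. Let $K\ge K_0$, and let $m$ be an integer with*
$$1\le m\le\min\big\{(T/K)^{1/3},\ c\,(K/\log K)^{1/3}\big\}.$$
*There is a game with $K$ types, two leader actions and at most $K^3$ follower actions in which, for every leader algorithm, some distribution $\mathcal F$ and some $m$-phase adversary force*
$$\mathbb E[R(T)]\ge2^{-20}\sqrt{mKT}.$$
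*When $m=1$, the adversary is non-adaptive.*

**Corollary 3.2.** *Let $K\ge K_0$ and consider polynomial-size games.*

1. *For $K\le T\le K^2$ and every $m\ge 1$, the minimax regret against $m$-phase adversaries is $\tilde\Theta(\min\{\sqrt{mKT},K^{1/3}T^{2/3}\})$. Against all adaptive adversaries it is $\tilde\Theta(K^{1/3}T^{2/3})$.*
2. *For $T>K^2$, the minimax regret against adaptive adversaries is $\Omega(K^{2/3}\sqrt T/\log^{1/6}K)$.*

In the hard game, each commitment asks whether the follower's type lies in a particular set. The context specifies a *menu* of about $K$ such queries, for which a positive answer is rewarded. In each phase we hide one query that beats the rest of the menu by about $\Delta\asymp\sqrt{mK/T}$.

The difficulty is that each phase can have only about $K/m$ types of its own, so its queries must overlap. We take them to be lines with $s$ points in a finite plane, and put mass about $\lambda=\Delta/s$ on each point of one line, the *needle*. Each of the roughly $ms^2$ lines that cross the needle then gains about $\lambda$. By pooling observations on these lines, the leader could find the needle $m$ times faster than by testing lines one at a time.

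To remove this signal, we attach to each line one of about $K$ *masks*, which are shared by all phases. A mask lowers the value of its query in proportion to $\lambda$ times a hidden integer *load*. The adversary gives the crossing lines masks whose loads are larger by exactly one, in distribution.

The leader's earlier observations carry information about the loads, so a non-adaptive assignment would give the needle away. The key step (Lemma A.1) is an adaptive assignment under which both the menu and the values of the ordinary queries have *exactly* the same distribution for every needle, given everything the leader has seen.

The two limits on $m$ arise as follows. Exploring outside the menu is too expensive for the leader when $m\Delta\lesssim1$, that is, when $m^3\lesssim T/K$. The loads stay hidden when $\lambda\lesssim\sqrt{K/T}$, which requires $s^2\gtrsim m$. Each phase then uses up about $m^2$ masks, so we need $m^3\lesssim K$, ignoring logarithms.

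## 4 Matching the lower bound

### 4.1 Adaptive contexts

Each $\mathbf x\in\mathcal E$ partitions the types into nonempty *cells* according to their best responses. Let $\mathcal C_{\mathbf x}$ be this partition. Playing $\mathbf x$ reveals the cell that contains $f_t$.

To handle adaptive contexts, it suffices to learn the distribution of the observed cell in $\ell_1$, for every $\mathbf x$. Estimating all cells to the same accuracy would cost a polynomial factor in $A_f$. We avoid this by weighting each cell with an upper bound $w(C)$ on its probability, and refining these bounds over a few short stages. The matrices below act on the span of the cell indicators.

> **Algorithm 1: Explore-then-commit with reweighted designs**
>
> Set $w(C)=1$ for every cell $C$.
>
> **Stage$(\eta)$:**
> 1. Let $G_{\mathbf x}=\sum_{C\in\mathcal C_{\mathbf x}}\mathbf 1_C\mathbf 1_C^\top/w(C)$. Choose a distribution $\mu$ on $\mathcal E$ maximizing the determinant of $G=\sum_{\mathbf x}\mu(\mathbf x)G_{\mathbf x}$.
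> 2. Run $\lceil24L\rceil$ groups of $\lceil4K/\eta^2\rceil$ rounds. In each round, play $\mathbf x_t\sim\mu$ and observe the cell $C_t$.
> 3. For each cell $C$, let $\hat p(C)$ be a median of the group averages of $Y_t(C)=\mathbf 1_C^\top G^{-1}\mathbf 1_{C_t}/w(C_t)$.
> 4. Let $e(C)=\eta\sqrt{\mathbf 1_C^\top G^{-1}\mathbf 1_C/K}$, and reset $w(C)=\max\{\hat p(C),0\}+e(C)$.
>
> Run Stage$(1/4)$ a total of $\lceil\log_2\log_2K\rceil$ times, and then run Stage$((KL/T)^{1/3})$.
>
> In each remaining round, play $\mathbf x\in\mathcal E$ maximizing $\sum_{C\in\mathcal C_{\mathbf x}}\hat p(C)\,u(\mathbf z_t,\mathbf x,b_C(\mathbf x))$, where $b_C(\mathbf x)$ is the common response of the types in $C$.

**Theorem 4.1.** *In every game of Section 2, and against every adaptive adversary, Algorithm 1 satisfies*
$$\mathbb E[R(T)]=O\big((KL)^{1/3}T^{2/3}+KL\log\log(4K)\big).$$

### 4.2 Non-adaptive or rarely changing contexts

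The next bound applies SupLinUCB [2, 8] to the utility vectors used in [5]. The argument is standard, and we include it to cover our normalization.

**Proposition 4.2.** *In every game of Section 2, SupLinUCB has $\mathbb E[R(T)]=O(\sqrt{KT}\,L^{3/2})$ against non-adaptive adversaries. If it is restarted whenever the context changes, it has $\mathbb E[R(T)]=O(\sqrt{mKT}\,L^{3/2})$ against $m$-phase adversaries.*

## 5 Conclusion

Adaptively chosen side information makes bandit learning polynomially harder, even when it changes only payoffs that the leader already knows. For polynomial-size games and $K\le T\le K^2$, it raises the minimax regret from $\tilde\Theta(\sqrt{KT})$ to $\tilde\Theta(K^{1/3}T^{2/3})$. Two questions remain.

1. **Longer horizons.** Our bounds do not match when $T\gg K^2$. Is $\tilde O(K^{2/3}\sqrt T)$ attainable there?
2. **Constant-size games.** Our construction uses polynomially many follower actions and context coordinates. We do not settle whether adaptivity can have a polynomial cost when both players have a constant number of actions.

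## A Appendix for Section 3: The lower bound

### A.1 The game

**Parameters.** Let $\kappa=\lceil\log_2K\rceil+4$ and $s=\lceil(K\kappa^2)^{1/6}\rceil$. Choose $c$ small enough that $m\le(K/\kappa)^{1/3}/768$, and choose $K_0$ large enough that $s\ge\max\{2\kappa,20\}$. Since $s\le2(K\kappa^2)^{1/6}$, we have $2^{12}m^2s^2\le K/36$. We also have $s^2\ge\kappa m$.

By Bertrand's postulate, there is a prime $Q$ such that $n:=msQ$ lies in $[K/36,K/18]$. Let $M$ be the power of two in $[4n,8n)$, and set
$$T_0=\lfloor T/m\rfloor,\qquad \Delta=2^{-12}\sqrt{mn/T},\qquad\lambda=\Delta/s,$$
$$g=s(ms-1),\qquad\epsilon=4g/n,\qquad\gamma=2m\epsilon,\qquad\rho=256\gamma.$$
These choices, together with $m^3K\le T$, give $Q\ge ms$ and
$$\rho\le\frac{2^{11}m^2s^2}{n}\le\frac12,\qquad m\Delta\le2^{-12},\qquad\lambda\kappa\le\frac\Delta2,\qquad\frac{\kappa\lambda^2T}{n}\le2^{-24},\qquad\frac{\Delta^2T_0}{n}\le2^{-24}.\tag{1}$$

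**Lines.** A *line* is a set $\{(j,aj+b):j\in[s]\}\subseteq[s]\times\mathbb Z_Q$, where $a\in[ms]$ and $b\in\mathbb Z_Q$. There are $n$ lines. Since $Q\ge ms$ is prime, distinct lines share at most one point, and each point lies on $ms$ lines. Hence the set $\Gamma(\ell)$ of other lines that meet a line $\ell$ has exactly $g$ elements.

**Types.** The types are divided into two *sides*.

- The *plane side* consists of $[m]\times[s]\times\mathbb Z_Q$ and two further types, $\top$ and $\bot$.
- The *mask side* consists of $[M]\times\{\pm1\}$.

This uses $n+2+2M\le18n\le K$ types. Any remaining types will have probability zero.

**Queries.** Let $H$ be an $M\times M$ Hadamard matrix, so that $H$ has entries $\pm1$ and $HH^\top=MI$. For each *mask* $i\in[M]$, let $B_i$ be the set of mask-side types $(j,e)$ with $eH_{ij}=1$. A *query* is a triple $q=(r,\ell,i)$ consisting of a plane index $r\in[m]$, a line and a mask. Its set of types is
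$$S_q=(\{r\}\times\ell)\cup\{\top\}\cup B_i.$$
Identify the queries with the integers $1,\dots,D$, where $D=mnM$.

**Utilities.** The leader's actions are $a\in\{0,1\}$. The follower's actions are the $2D\le K^3$ pairs $(q,y)\in[D]\times\{0,1\}$. Contexts are vectors $\mathbf z\in\{0,1\}^D$. Using the quadratic scoring rule [7], define
$$u_f(a,(q,y))=\tfrac12\big(1-(a-q/D)^2\big)+\tfrac12\mathbf 1\{y=\mathbf 1\{f\in S_q\}\},\qquad u(\mathbf z,a,(q,y))=\mathbf z[q]\,y.$$
Ties are broken toward larger $q$.

If the leader plays action 1 with probability $x$, then $\mathbb E(a-q/D)^2=(x-q/D)^2+x(1-x)$. Every type therefore chooses the same $q$, the one nearest to $Dx$, together with $y=\mathbf 1\{f\in S_q\}$. So a commitment amounts to choosing a query and observing its *answer* $y$. The leader earns $y$ if the query is on the *menu* $\{q:\mathbf z[q]=1\}$, and earns zero otherwise.

### A.2 The type distribution

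Draw the following hidden variables independently:

- *needles* $\ell_1^*,\dots,\ell_m^*$, each a uniformly random line;
- *loads* $k_1,\dots,k_M\in\{0,\dots,\kappa\}$, with $\Pr(k_i=h)\propto\rho^h$.

Call them *valid* if $2\lambda\|k\|_2\le1$. In that case, let $\mathcal F$ choose each side with probability $1/2$, with the following conditional distributions.

On the plane side, $\top$ has probability $1/2$, each of the $ms$ types in $\bigcup_r\{r\}\times\ell_r^*$ has probability $\lambda$, and $\bot$ has probability $1/2-m\Delta$.

On the mask side, let $\alpha=-2\lambda H^\top k/M$. Then $\|\alpha\|_1\le\sqrt M\|\alpha\|_2=2\lambda\|k\|_2\le1$. Give type $(j,e)$ probability
$$\max\{e\alpha_j,0\}+\frac{1-\|\alpha\|_1}{2M}.$$
The conditional probability of $B_i$ is then $\frac12+\frac12(H\alpha)_i=\frac12-\lambda k_i$.

The answer to a query $(r,\ell,i)$ therefore satisfies
$$\Pr(y=1\mid\text{plane side})=\tfrac12+\lambda|\ell\cap\ell_r^*|,\qquad\Pr(y=1\mid\text{mask side})=\tfrac12-\lambda k_i,\tag{2}$$
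$$\Pr(y=1)=\tfrac12+\tfrac\lambda2\big(|\ell\cap\ell_r^*|-k_i\big).\tag{3}$$

By (1), these numbers lie in $[1/4,3/4]$ whether or not the hidden variables are valid. We analyze the process that draws a uniform side and then an answer from (2), for *all* values of the hidden variables. On the valid event, this process is the actual game.

The adversary below does not depend on the leader's algorithm. We may therefore fix the leader's internal randomness and average over it at the end.

### A.3 The adversary

There are $m$ phases of $T_0$ rounds each. Any leftover rounds keep the last context, and we ignore their nonnegative regret. In phase $r$ the menu is
$$\{(r,\ell,\psi_r(\ell)):\ell\text{ a line}\},$$
where $\psi_r$ is an injection from lines to masks. To choose $\psi_r$, the adversary first *marks* a set $W_r$ of masks, as described below.

The *transcript* records all contexts, queries and answers, together with the follower's side in each off-menu round. At the end of phase $r$, it also records $\ell_r^*$ and $W_r$. It determines everything the leader observes. Let $\mathcal H_r$ be the transcript of phases $1,\dots,r-1$.

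A round *involves* mask $i$ if its query uses $i$ and it is either on-menu, or off-menu with a mask-side follower. In such a round $t$, the answer is 1 with probability $a_t-\beta_tk_i$. The coefficients are given by (3) in the first case and by (2) in the second, so $\beta_t\in\{\lambda/2,\lambda\}$.

Let $\Lambda_i(h)$ be the product, over past rounds involving $i$, of the probability of the observed answer if $k_i$ were $h$. At the start of phase $r$, this function is determined by $\mathcal H_r$, because earlier on-menu queries concern only needles that have already been recorded.

**Marking.** At the start of phase $r$, each mask $i$ is marked independently with probability $\phi_{i,r}(k_i)$. The functions $\phi_{i,r}$ are determined by $\mathcal H_r$, recursively in $r$. For a mask that has not been marked before, let
$$\nu_i(h)=\rho^h\,\Lambda_i(h)\prod_{r'<r}\big(1-\phi_{i,r'}(h)\big),\qquad0\le h\le\kappa.\tag{4}$$
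Call mask $i$ *live* if it has not been marked before and $\nu_i(h)\ge\gamma\nu_i(h-1)$ for all $1\le h\le\kappa$. If $i$ is not live, set $\phi_{i,r}=0$. If it is live, set $\tilde\nu_i(-1)=0$ and
$$\tilde\nu_i(h)=\nu_i(h)-\epsilon\,\tilde\nu_i(h-1),\qquad\phi_{i,r}(h)=\frac{\epsilon\,\tilde\nu_i(h-1)}{\nu_i(h)}.\tag{5}$$
Since $\epsilon\le\gamma$, induction on $h$ gives $0\le\tilde\nu_i(h)\le\nu_i(h)$. Hence
$$0\le\phi_{i,r}(h)\le\frac\epsilon\gamma=\frac1{2m}.\tag{6}$$
In particular, the weights in (4) are always positive.

**Assignment.** Suppose that $|W_r|\ge g$ and that at least $n$ live masks are unmarked. Then $\psi_r$ is drawn uniformly from the injections that send $\Gamma(\ell_r^*)$ into $W_r$ and send all other lines to unmarked live masks. Otherwise, $\psi_r$ is a fixed default injection.

This rule uses only the hidden variables, past types and past actions. So it defines an $m$-phase adversary, which is non-adaptive when $m=1$.

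### A.4 Analysis of one phase

Fix a phase $r$. Define the *effective loads* and the set of unused marked masks by
$$\tilde k=k-\mathbf 1_{W_r},\qquad W^\circ=W_r\setminus\mathrm{im}(\psi_r).$$
Call the phase *good* if all $\tilde k_i<\kappa$, $|W_r|\ge g$, and at least $n$ live masks are unmarked. This event is determined by $(\mathcal H_r,\tilde k,|W_r|)$.

**Lemma A.1.** *Condition on $\mathcal H_r$ and on all the needles.*

1. *Each mask is marked in phase $r$ with probability at most $\epsilon$.*
2. *Given also $\tilde k$, with all $\tilde k_i<\kappa$, the live masks are marked independently with probability $\epsilon/(1+\epsilon)$.*
3. *Given also $|W_r|$, if the phase is good, then $(\psi_r,W^\circ)$ is uniform over all pairs consisting of an injection from lines to live masks and a set of $|W_r|-g$ live masks outside its image. In particular, its law does not depend on $\ell_r^*$.*

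*Proof.* Given the hidden variables, the probability of $\mathcal H_r$ is a product of factors. Each answer in a round involving mask $i$, and each earlier marking decision for $i$, contributes a factor that depends on $k$ only through $k_i$. The remaining factors come from off-menu sides, off-menu plane-side answers, and assignments given the marks. None of these depends on $k$. The loads are therefore conditionally independent, and the load of a live mask $i$ has law proportional to $\nu_i$.

Let $Z_i=\sum_h\nu_i(h)$. For a live mask $i$ and $0\le h<\kappa$, equation (5) gives
$$\Pr(i\notin W_r,\ \tilde k_i=h)=\frac{\nu_i(h)(1-\phi_{i,r}(h))}{Z_i}=\frac{\tilde\nu_i(h)}{Z_i},$$
$$\Pr(i\in W_r,\ \tilde k_i=h)=\frac{\nu_i(h+1)\,\phi_{i,r}(h+1)}{Z_i}=\frac{\epsilon\,\tilde\nu_i(h)}{Z_i}.$$
A marked mask always has $0\le\tilde k_i<\kappa$, so summing the second identity proves part 1. The two probabilities are in ratio $\epsilon$ for every $h<\kappa$. Together with independence across masks, this proves part 2.

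By part 2, $W_r$ is a uniform subset of the live masks given its size. Every such subset admits the same number of assignments, so $(W_r,\psi_r)$ is uniform over the admissible pairs. The map $(W_r,\psi_r)\mapsto(\psi_r,W^\circ)$ is a bijection onto the pairs described in part 3, with inverse $W_r=W^\circ\cup\psi_r(\Gamma(\ell_r^*))$. ∎

In a good phase, put $k^0=\tilde k+\mathbf 1_{W^\circ}$, so that
$$k=k^0+\mathbf 1_{\psi_r(\Gamma(\ell_r^*))}.\tag{7}$$
The extra unit of load cancels the intersection with the needle in (3). The menu query of a line $\ell$ thus has mean
$$\tfrac12-\tfrac\lambda2k^0_{\psi_r(\ell)}+\tfrac\Delta2\,\mathbf 1\{\ell=\ell_r^*\}.\tag{8}$$

**Lemma A.2.** *With probability at least $4/5$, the hidden variables are valid and phase $r$ is good.*

*Proof.* Since $\rho\le1/2$, we have $\mathbb E[k_i^2]\le\sum_{h\ge1}h^2\rho^h\le12\rho$. By Markov's inequality and (1), the hidden variables are invalid with probability at most
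$$48\lambda^2\rho M\le3\cdot2^{18}m^2\Delta^2\le3/64.$$
Some load equals $\kappa$ with probability at most $M2^{-\kappa}\le1/32$.

Next we show that many masks stay live. Condition on the hidden variables and consider a round involving mask $i$. Write $p_h=a_t-\beta_th$. The round multiplies $\Lambda_i(\kappa-1)/\Lambda_i(\kappa)$ by a factor with conditional mean
$$p_{k_i}\frac{p_{\kappa-1}}{p_\kappa}+(1-p_{k_i})\frac{1-p_{\kappa-1}}{1-p_\kappa}=1+\frac{\beta_t(p_{k_i}-p_\kappa)}{p_\kappa(1-p_\kappa)}\le1+6\kappa\lambda^2.$$
Let $N_i$ count the rounds so far that involve $i$. Then
$$X_i=e^{-6\kappa\lambda^2N_i}\,\frac{\Lambda_i(\kappa-1)}{\Lambda_i(\kappa)}$$
is a nonnegative supermartingale starting at 1. By the maximal inequality [10], it ever reaches 64 with probability at most $1/64$.

Now remove the conditioning, and discard three groups of masks.

- Masks involved in more than $T/n$ rounds. There are at most $n\le M/4$ of these.
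- Masks for which $X_i$ ever reaches 64. By Markov's inequality, there are more than $M/4$ with probability at most $1/16$.
- Masks marked in some phase. By Lemma A.1(1) and Markov's inequality, there are more than $M/4$ with probability at most $4m\epsilon=\rho/128\le1/256$.

Outside these failure events, at least $M/4\ge n$ masks remain. By (1), each satisfies
$$\Lambda_i(\kappa-1)/\Lambda_i(\kappa)\le64e^{6\kappa\lambda^2T/n}\le128.$$
The function $\Lambda_i$ is a product of positive affine functions on $[0,\kappa]$, so it is log-concave. Hence $\Lambda_i(h)/\Lambda_i(h-1)\ge1/128$ for every $1\le h\le\kappa$. By (4) and (6),
$$\frac{\nu_i(h)}{\nu_i(h-1)}\ge\frac\rho{128}\Big(1-\frac1{2m}\Big)^m\ge\frac\rho{256}=\gamma.$$
Every remaining mask is therefore live and unmarked in phase $r$.

Finally, condition on any $(\mathcal H_r,\tilde k)$ with at least $n$ live masks and all $\tilde k_i<\kappa$. By Lemma A.1(2), $|W_r|$ is binomial with mean at least $n\epsilon/2=2g$. Chebyshev's inequality gives $\Pr(|W_r|<g)\le2/g\le1/64$.

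The five failure probabilities sum to less than $1/5$. ∎

A round is *charged to $r$* if it is off-menu and it either lies in phase $r$, or precedes phase $r$ and queries plane $r$. Say that the leader *wins phase $r$* if all of the following hold:

- the phase is good;
- at most $T_0\Delta$ rounds are charged to $r$;
- she plays the menu query of $\ell_r^*$ in more than $T_0/2$ rounds of the phase.

**Lemma A.3.** *The leader wins phase $r$ with probability at most $1/20$.*

*Proof.* Condition on all needles other than $\ell_r^*$. Consider the following data, generated in order:

1. $(\mathcal H_r,\tilde k,|W_r|)$;
2. if the phase is good, $(\psi_r,W^\circ)$;
3. if the phase is good, the queries, answers and off-menu sides of phase $r$.

We cut the data off as soon as the leader selects a query that would bring the number of charged rounds above $T_0\Delta$, before that query is answered. Let $P_\ell$ be the law of the data given $\ell_r^*=\ell$.

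Define a reference law $P_0$ with the same leader and the same cutoff. Step 1 is unchanged, except that plane-side answers to queries on plane $r$ are fair coins. Step 2 uses the uniform law of Lemma A.1(3). Step 3 uses (2) and (3), with $k$ replaced by $k^0$ and every intersection with $\ell_r^*$ treated as empty.

We bound $\mathrm{KL}(P_0\|P_\ell)$ by the chain rule [9]. For step 1, adding $k$ and the marks to the data can only increase the divergence. With these added, the two processes have identical transition laws except for plane-side answers on plane $r$, because the adversary has not yet used $\ell_r^*$. Step 2 contributes zero by Lemma A.1(3). In step 3, the loads under $P_\ell$ are determined by the data through (7).

Bernoulli laws with means $a,b\in[1/4,3/4]$ have divergence at most $(a-b)^2/(b(1-b))\le6(a-b)^2$. Each side occurs with probability $1/2$. The only contributions are therefore the following.

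- **On-menu rounds of phase $r$.** By (8), a query with line $\ell'$ contributes at most $\frac32\Delta^2\mathbf 1\{\ell'=\ell\}$. The sum over $\ell$ is $\frac32\Delta^2$.
- **Charged rounds on plane $r$, plane side.** A query with line $\ell'$ contributes at most $3\lambda^2|\ell'\cap\ell|^2$. The sum over $\ell$ is $3\lambda^2(s^2+g)\le6m\Delta^2$.
- **Charged rounds in phase $r$, mask side.** By (7), a query with mask $i$ contributes at most $3\lambda^2\mathbf 1\{i\in\psi_r(\Gamma(\ell))\}$. The sum over $\ell$ is at most $3\lambda^2g\le3m\Delta^2$.

All expectations in the chain rule are taken under the same law $P_0$. Using the cutoff and (1),
$$\frac1n\sum_\ell\mathrm{KL}(P_0\|P_\ell)\le\frac{\frac32\Delta^2T_0+9m\Delta^2\cdot T_0\Delta}{n}\le\frac{2\Delta^2T_0}{n}\le2^{-23}.$$

Let $E_\ell$ be the event that the phase is good, the data are not cut off, and the menu query of $\ell$ is played more than $T_0/2$ times in phase $r$. These events are disjoint, so $\sum_\ell P_0(E_\ell)\le1$. By Pinsker's and Jensen's inequalities, the probability of winning is
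$$\frac1n\sum_\ell P_\ell(E_\ell)\le\frac1n+2^{-12}\le\frac1{20}.\qquad∎$$

### A.5 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* By (3), every off-menu round has regret at least $1/4$. By (8) and (1), every query in a good phase other than the needle's menu query has regret at least $\Delta/2-\lambda\kappa/2\ge\Delta/4$.

Fix $r$. By Lemmas A.2 and A.3, with probability at least $3/4$ the hidden variables are valid, phase $r$ is good, and the leader does not win it. On this event, either more than $T_0\Delta$ rounds are charged to $r$, or at least $T_0/2$ rounds of phase $r$ miss the needle's query. In both cases, the rounds that lie in phase $r$ or are charged to $r$ have total regret at least $T_0\Delta/8$.

Each round is counted for at most two values of $r$: its own phase and the plane it queries. Since $mT_0\ge T/2$ and $n\ge K/36$,
$$\mathbb E\big[R(T)\,\mathbf 1\{\text{valid}\}\big]\ge\frac12\cdot m\cdot\frac34\cdot\frac{T_0\Delta}8\ge\frac3{128}T\Delta\ge2^{-20}\sqrt{mKT}.$$
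This bound still holds after averaging over the leader's randomness. So some valid value of the hidden variables gives at least this expected regret. That value fixes $\mathcal F$ and the adversary. ∎

*Proof of Corollary 3.2.* For part 1, apply Theorem 3.1 with
$$\big\lfloor\min\{m,\ (T/K)^{1/3},\ c(K/\log K)^{1/3}\}\big\rfloor$$
phases. This number is at least 1 once $K_0$ is large. When $T\le K^2$, the third term is smaller than the second by at most a factor $O(\log^{1/3}K)$. The lower bound is therefore $\Omega(\min\{\sqrt{mKT},K^{1/3}T^{2/3}\}/\log^{1/6}K)$. The upper bounds are Theorem 4.1 and Proposition 4.2. Taking $m=T$ covers all adaptive adversaries.

For part 2, use $\lfloor c(K/\log K)^{1/3}\rfloor$ phases. ∎

## B Appendix for Section 4: Matching the lower bound

Let $p$ be the probability vector of $\mathcal F$, and write $p(C)=\sum_{f\in C}p_f$.

### B.1 Section 4.1: Adaptive contexts

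*Proof of Theorem 4.1.* We may assume $T\ge KL$, since otherwise the bound is trivial. Exploration then takes $O(KL\log\log(4K)+(KL)^{1/3}T^{2/3})$ rounds, so it remains to bound the regret afterwards.

Consider a stage whose initial weights satisfy
$$w(C)\ge p(C)\ \text{ for every cell},\qquad\sum_{C\in\mathcal C_{\mathbf x}}w(C)\le B\ \text{ for every }\mathbf x\in\mathcal E.\tag{9}$$
The uniform distribution on $\mathcal E$ gives a positive definite matrix on the span of the cell indicators, so the optimal $G$ is invertible there. The derivative of $\log\det G$ in the direction $G_{\mathbf x}-G$ is nonpositive. Writing $v(C)=\mathbf 1_C^\top G^{-1}\mathbf 1_C>0$, this gives
$$\sum_{C\in\mathcal C_{\mathbf x}}\frac{v(C)}{w(C)}=\mathrm{tr}(G^{-1}G_{\mathbf x})\le K.$$
By the Cauchy–Schwarz inequality,
$$\sum_{C\in\mathcal C_{\mathbf x}}e(C)\le\eta\sqrt B.\tag{10}$$

Exploration ignores the contexts, so the pairs $(\mathbf x_t,C_t)$ are i.i.d. within the stage, given the earlier stages. Let $\bar p$ be the orthogonal projection of $p$ onto the span of the cell indicators. Then $\mathbb E[\mathbf 1_{C_t}/w(C_t)]=G\bar p$, and so $\mathbb E[Y_t(C)]=p(C)$. By (9),
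$$\mathbb E[Y_t(C)^2]=\sum_{\mathbf x}\mu(\mathbf x)\sum_{C'\in\mathcal C_{\mathbf x}}\frac{p(C')}{w(C')^2}\big(\mathbf 1_C^\top G^{-1}\mathbf 1_{C'}\big)^2\le v(C).$$

By Chebyshev's inequality, each group average is within $e(C)$ of $p(C)$ with probability at least $3/4$. By Hoeffding's inequality, the median is within $e(C)$ with probability at least $1-e^{-3L}$. There are at most $K|\mathcal E|$ cells and at most $2K$ stages. Thus the probability that some estimate fails in a stage satisfying (9) is at most $1/T$. Assume that none does.

The updated weights are positive and lie in $[p(C),p(C)+2e(C)]$. By (10), a stage with $\eta=1/4$ preserves (9) and replaces $B$ by $1+\sqrt B/2\le\max\{\sqrt B,2\}$. Initially (9) holds with $B=K$, so the final stage starts with $B=2$.

By (10), the final estimate of $U(\mathbf z,\mathbf x)$ has error at most $\sqrt2(KL/T)^{1/3}$, simultaneously for all contexts $\mathbf z$ and all $\mathbf x\in\mathcal E$. Each remaining round therefore has regret at most $2\sqrt2(KL/T)^{1/3}+1/T$, however its context was chosen. The failure event adds at most 1 in expectation. ∎

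### B.2 Section 4.2: Non-adaptive or rarely changing contexts

*Proof of Proposition 4.2.* In round $t$, associate with each $\mathbf x\in\mathcal E$ the vector
$$\mathbf v=\big(u(\mathbf z_t,\mathbf x,b_f(\mathbf x))\big)_{f\in[K]}\in[0,1]^K.$$
Playing $\mathbf x$ reveals the reward $\mathbf v[f_t]$, whose mean is $\langle\mathbf v,p\rangle=U(\mathbf z_t,\mathbf x)$.

SupLinUCB keeps disjoint sets of rounds $\Psi_1,\dots,\Psi_J$, where $J=\lceil\log_2T\rceil$. At level $j$ it uses
$$V_j=I+\sum_{\tau\in\Psi_j}\mathbf v_\tau\mathbf v_\tau^\top,\qquad\hat p_j=V_j^{-1}\sum_{\tau\in\Psi_j}\mathbf v_\tau\,\mathbf v_\tau[f_\tau],$$
and assigns to $\mathbf v$ the width $(1+\sqrt{2L})\|\mathbf v\|_{V_j^{-1}}$.

Each round starts at level 1 with all of $\mathcal E$. If a surviving strategy has width above $2^{-j}$, the first such strategy is played and the round joins $\Psi_j$. Otherwise, strategies whose estimates are more than $2^{1-j}$ below the best surviving estimate are discarded, and the round moves to the next level. After level $J$, any survivor is played.

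Suppose the contexts are fixed in advance. Generate the followers at each level from a separate i.i.d. sequence. The set $\Psi_j$ and its played vectors depend only on the sequences of lower levels, so Hoeffding's inequality applies conditionally on those sequences.

The error $\langle\mathbf v,\hat p_j-p\rangle$ has two parts. The bias is at most $\|\mathbf v\|_{V_j^{-1}}$, since $\|p\|_2\le1$. The noise is a weighted sum of independent centered rewards, whose squared coefficients total at most $\|\mathbf v\|^2_{V_j^{-1}}$. The error therefore exceeds the width with probability at most $2e^{-4L}$. By a union bound over rounds, levels and strategies, all widths are valid with probability at least $1-1/T$.

On this event, the best strategy in $\mathcal E$ always survives. A strategy played at level $j$ is within $8\cdot2^{-j}$ of it, and hence within eight times its own width. A final survivor is within $4/T$ of it. The elliptical potential lemma [1, Lemma 11] gives, for each level,
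$$\sum_{\tau\in\Psi_j}\min\big\{1,\|\mathbf v_\tau\|^2_{V_j^{-1}}\big\}\le2K\log(1+T),$$
where $V_j$ is evaluated just before round $\tau$. By Cauchy–Schwarz, the first $t$ rounds have regret $O(\sqrt{Kt}\,L^{3/2})$, simultaneously for all $t\le T$. This proves the first claim.

For the second claim, we may assume $m\le T$. Given the past, each phase is a prefix of a fresh run with a constant context, so the simultaneous bound applies to it. The phase lengths $t_1,\dots,t_m$ satisfy $\sum_r\sqrt{t_r}\le\sqrt{mT}$. The failure events add at most $m\le\sqrt{mKT}$ in expectation. ∎
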